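# Covariance estimation with missing observations is no harder than Gaussian matrix denoising

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare two experiments on a $p\times p$ covariance matrix $\Sigma$ of bounded spectral norm. In the first, each component of $n$ Gaussian vectors is observed with probability $\delta$. In the second, the entries of $\Sigma$ are observed in independent Gaussian noise of size $1/(\delta\sqrt n)$ times a power of $\log(np)$. We prove that the first experiment is at least as good as the second, up to a factor 4, for every class of matrices, every parameter of interest and every metric loss. The only condition on the dimension is $n\gtrsim\log^2p$. For $p\gg n$ the result is new even with complete data, and we show that it cannot be obtained by transforming the sample into the Gaussian matrix. We also treat unequal observation probabilities and non-Gaussian data. For symmetric convex classes of correlation matrices and any norm, the comparison is tight up to logarithmic factors.

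## 1. Introduction

Let $X_1,\dots,X_n\in\mathbb R^p$ be independent $N(0,\Sigma)$ vectors. Let $\omega_{ij}$ be independent Bernoulli variables with known means $\delta_{ij}$, independent of the $X_i$. The data, denoted by $Y$, consist of the $\omega_{ij}$ and of
$$Y_i^{(j)}=\omega_{ij}X_i^{(j)},\qquad 1\le i\le n,\quad 1\le j\le p.\tag{1.1}$$

The main case is $\delta_{ij}\equiv\delta\in(0,1]$, the model of Lounici [19]. He showed that, up to a logarithm, the minimax rate in spectral norm is $\|\Sigma\|_\infty\sqrt{\mathbf r(\Sigma)/(\delta^2n)}$, where $\mathbf r(\Sigma)=\operatorname{tr}(\Sigma)/\|\Sigma\|_\infty$. He read this as an exchange rate: a precision that takes $N$ complete vectors takes $N/\delta^2$ incomplete ones. Elsewhere too, the cost of missing observations has been studied one problem at a time:

1. Unstructured matrices, with sharper bounds and heavier tails [1, 15].
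2. Bandable and sparse matrices [6].
3. Principal components and regression vectors [18, 20, 24].

A simple heuristic suggests a common answer. Each pair of components is seen together about $n\delta^2$ times. So if $\|\Sigma\|_\infty\le1$, the data should be worth as much as
$$A=\Sigma+sW,\qquad s\asymp\frac1{\delta\sqrt n},\tag{1.2}$$
where $W$ is a symmetric Gaussian matrix with independent entries on and above the diagonal. This is the Gaussian sequence model, whose minimax theory is highly developed [14]. Our aim is to prove, for all problems at once, that $Y$ is at least as good as (1.2). The difficulty is that when $p\gg n$, the sample contains far fewer numbers than $W$ has independent entries.

Existing comparisons of a sample with (1.2) concern complete data and work in total variation. The normalized Wishart matrix is close to $W$ precisely when $n\gg p^3$ [5, 13]. Bresler and Harbuzova [4], the closest work we know, transform the sparse spiked covariance model into the spiked Wigner model for part of the parameter range with $n\gg p$. Brennan and Bresler [3] give reductions in the other direction.

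A second line of work compares missingness with additive noise on the data. An erasure channel is *less noisy* than any channel that contracts information enough [21, 22, 23]. This transfers tests, as observed by Ben-David and Blais [2], who also note that it does not transfer general decision problems. Ipsen and Hansen [12] argue by a replica calculation that missingness acts as a loss of signal-to-noise ratio in principal component analysis.

We prove the following. Take any class of matrices with $\|\Sigma\|_\infty\le1$, any function of $\Sigma$ with values in a compact metric space, and $s=C\log^5(np/\varepsilon)/(\delta\sqrt n)$. Suppose the function can be estimated from $\Sigma+sW$ within distance $r$, with failure probability $\alpha$. Then it can be estimated from $Y$ within distance $4r$, with failure probability $4\alpha+5\varepsilon$, provided that $n\gtrsim\log^2(np/\varepsilon)$. By contrast, when $p\gg n$ no transformation of the sample can produce (1.2) unless $s\gtrsim\min(1,\sqrt p/n)$.

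The proof starts from a familiar observation: the Bayes risk in a metric is determined, up to a factor 2, by the joint law of two independent draws from the posterior. We construct paths of experiments along which this law is almost constant for every prior. The main step concerns independent vectors $N(0,I+\tau_iH)$ with unknown $H$. We show that the law is almost constant as long as the power sums $\sum_i\tau_i^k$, $2\le k\lesssim\log(np)$, are held fixed, where a Gaussian observation of $H$ counts towards the second sum only. We then move part of the second sum from the sample into a Gaussian observation.

Interpolation and integration by parts with replicas come from spin glass theory [11]. Universality of the mutual information with respect to the channel is known for low-rank models [9, 17]. Our use of extrapolation to zero is similar in spirit to [7].

Section 2 fixes the framework, Section 3 states the comparison inequalities, and Section 4 gives two lower bounds. All proofs are in Section 5.

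The results have three limitations. They concern minimax risks and give no polynomial-time estimator. The powers of the logarithm are not optimized. We prove the reverse comparison only for symmetric convex classes and norm losses, and leave the general case open.

## 2. Tools and definitions

We write $\|\cdot\|_\infty$ and $\|\cdot\|_2$ for the spectral and Frobenius norms, and $|\cdot|$ for the Euclidean norm. The letters $c,C$ denote positive absolute constants. The matrix $W$ is the standard Gaussian element of the space of symmetric $p\times p$ matrices with inner product $\operatorname{tr}(ST)$. Its entries have variance 1 on the diagonal and $1/2$ off it.

We use two standard bounds [8]. First, $\mathbb E\|W\|_\infty\le\sqrt{2p}$. Second, an $n\times n$ matrix $\Gamma$ with independent $N(0,1/n)$ entries satisfies
$$\mathbb P(\|\Gamma\|_\infty>3)\le e^{-n/2}.\tag{2.1}$$

**Definition 1.** An *estimation problem* on a parameter set $\Theta$ consists of a compact metric space $(\mathcal A,d)$, a map $g:\Theta\to\mathcal A$, and a nondecreasing lower semicontinuous function $\ell:[0,\infty)\to[0,1]$. For an observation $Z$ and $a>0$, set
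$$R_a(Z)=\inf_{\hat g}\sup_{\theta\in\Theta}\mathbb E_\theta\,\ell\big(d(\hat g(Z),g(\theta))/a\big),$$
where the infimum is over randomized estimators. The Bayes risk $B_a(Z)$ is defined in the same way, with an average over a finitely supported prior in place of the supremum.

The choice $\ell(x)=\mathbf 1\{x>r\}$ gives deviation probabilities. Testing corresponds to $\mathcal A=\{0,1\}$ and $r=0$.

**Proposition 1.** *If $Z$ takes values in a countable set, then $R_a(Z)$ is the supremum of $B_a(Z)$ over finitely supported priors.*

This is a case of Fan's minimax theorem [10]. Randomized estimators form a compact convex set, namely a countable product of copies of the set of probability measures on $\mathcal A$. The average risk is affine in the prior, and it is affine and lower semicontinuous in the estimator.

A *channel* $\mathsf P$ is a Markov kernel from an input $U$ to an output. A *randomization* of $\mathsf P$ applies a further kernel to the output. Given a prior on $U$, the *replicas* $U_1,U_2,\dots$ are conditionally independent draws from the posterior. We write $\langle\cdot\rangle$ for their conditional expectation given the output, and $\bar U=\langle U_1\rangle$. Each replica has the same joint law with the output as $U$ has.

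**Definition 2.** For two channels with the same input, write $\mathsf P\succeq_\varepsilon\mathsf Q$ if there is an auxiliary channel $\mathsf Q'$ with the following property. For every prior, the law of $(U_1,U_2)$ under $\mathsf P$ is within $\varepsilon$ in total variation of its law under $\mathsf Q\times\mathsf Q'$. Here $\mathsf Q\times\mathsf Q'$ returns conditionally independent outputs of both channels.

**Lemma 1.** *(a) If $\mathsf P_k\succeq_{\varepsilon_k}\mathsf Q_k$ for finitely many $k$, then the product channels satisfy $\bigotimes_k\mathsf P_k\succeq_{\sum\varepsilon_k}\bigotimes_k\mathsf Q_k$.*

*(b) Let the law of $U$ depend on $\theta$, and let $Z,Z'$ be the outputs of $\mathsf P,\mathsf Q$ on input $U$. If $\mathsf P\succeq_\varepsilon\mathsf Q$, then $B_{2a}(Z)\le2B_a(Z')+\varepsilon$ for every estimation problem and prior.*

## 3. Comparison inequalities

Fix $\varepsilon\in(0,1)$ and set
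$$L=\lceil\log(2np/\varepsilon)\rceil,\qquad n_{jk}=\sum_{i=1}^n\delta_{ij}\delta_{ik}.$$

**Assumption 1.** Each distinct row of the matrix $(\delta_{ij})$ occurs at least $8L^2$ times.

For $\delta_{ij}\equiv\delta$, this says only that $n\ge8L^2$. Our main result is the following.

**Theorem 1.** *Let $\Theta$ be any set of covariance matrices, let $Y$ be given by (1.1), and let Assumption 1 hold. Define a symmetric matrix $A$ in either of the following ways, where $C$ is a sufficiently large absolute constant.*

*(i) If $\|\Sigma\|_\infty\le\lambda$ on $\Theta$, let*
$$A_{jk}=\Sigma_{jk}+\frac{C\lambda L^5}{\sqrt{n_{jk}}}\,W_{jk},$$
*omitting the entries with $n_{jk}=0$.*

*(ii) If $\delta_{ij}\equiv\delta$ and $\Sigma\preceq\Lambda$ on $\Theta$, with $\Lambda$ positive definite, let*
$$A=\Sigma+\frac{CL^5}{\sqrt n}\,\Lambda_\delta^{1/2}W\Lambda_\delta^{1/2},\qquad \Lambda_\delta=\Lambda+\delta^{-1}\operatorname{diag}(\Lambda).$$

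*Then, for every estimation problem on $\Theta$,*
$$R_4(Y)\le4R_1(A)+5\varepsilon.\tag{3.1}$$

1. No convexity, sparsity, rank or entropy condition is placed on $\Theta$, and $g$ need not be continuous. The target may be $\Sigma$ in any norm, an eigenspace, a nonlinear functional, a support, a hidden partition or ordering of the variables, or the answer to a test. Every upper bound for such a problem in the sequence model gives one for (1.1), including bounds whose proofs rely on the independence of the noise.

2. In (ii), Chevet's inequality bounds the expected spectral norm of the noise by $CL^5\|\Lambda\|_\infty\sqrt{\mathbf r(\Lambda)/(\delta^2n)}$. Thus the trivial estimator $A$ already gives the effective-rank rate of [19] on $\{\Sigma\preceq\Lambda\}$, up to logarithms.

3. The probabilities $\delta_{ij}$ may equal 0 or 1. Part (i) therefore covers deterministic block patterns, such as those produced by merging studies that record different variables.

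The next result makes no distributional assumption. It compares $Y$ with the sample covariance $\Sigma_n=n^{-1}\sum_iX_iX_i^\top$ of the complete data.

**Theorem 2.** *Let $(X_1,\dots,X_n)$ have an arbitrary joint law $\mathbb P_\theta$, $\theta\in\Theta$. Let $\delta_{ij}\equiv\delta$ and $n\ge8L^2$. For $b,\lambda>0$, set*
$$\eta=\sup_\theta\mathbb P_\theta\Big(\max_{i,j}|X_i^{(j)}|>b\ \text{ or }\ \|\Sigma_n\|_\infty>\lambda\Big),\qquad s=\frac{CL^3}{\sqrt n}\Big(\frac{Lb^2}\delta+\lambda\Big).$$
*Then, for every estimation problem on $\Theta$,*
$$R_4(Y)\le4R_1(\Sigma_n+sW)+5(\varepsilon+\eta).$$

For example, let the $X_i$ be i.i.d. and sub-Gaussian as in [19], with $\|\Sigma\|_\infty\le1$ and $\operatorname{tr}\Sigma\le n/\delta$. By [16], $\|\Sigma_n\|_\infty\lesssim1+(\operatorname{tr}\Sigma+L)/n$ with probability at least $1-e^{-L}$. We may then take $b^2\asymp L$, $\lambda\asymp1/\delta$ and $\eta\le2\varepsilon$, which again gives $s\asymp L^5/(\delta\sqrt n)$.

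Both theorems follow from two comparisons of channels. The first replaces erasures by noise.

**Proposition 2.** *Let $m\ge2$ be even and $\delta\in[0,1]$. Consider the channel that reveals $U\in[-1,1]$ with probability $\delta$ and reveals nothing otherwise. It has a randomization $\mathsf P$ with countable output such that $\mathsf P\succeq_{3^{-m/2}}\mathsf Q$, where $\mathsf Q$ outputs*
$$\frac{\sqrt\delta}{4m}\,U+\xi,\qquad \xi\sim N(0,1).$$

The second replaces a sample by a Gaussian matrix, and it is the central step.

**Proposition 3.** *Let $m\ge2$, $N\ge2m^2$ and $0<\tau\le1/(40m)$. Consider the channel that takes a symmetric $H$ with $\|H\|_\infty\le1$ to $N$ independent $N(0,I+\tau H)$ vectors. It has a randomization $\mathsf P$ such that $\mathsf P\succeq_{Np2^{-m}}\mathsf Q$, where $\mathsf Q$ outputs*
$$\sqrt{w_*}\,H+W,\qquad w_*=c_0N\tau^2/m^4,$$
*and $c_0>0$ is an absolute constant.*

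The dimension enters Proposition 3 only through the error $Np2^{-m}$.

## 4. Lower bounds

We first show that Theorem 1 cannot follow from a comparison of experiments in the sense of Le Cam, even for complete data and a single spike.

**Theorem 3.** *There is $c>0$ such that the following holds whenever $n\le cp$ and $0<s\le c\min(1,\sqrt p/n)$. For every randomized function $\tilde A$ of $(X_1,\dots,X_n)$, there is a unit vector $v$ such that, for $\Sigma=I+vv^\top$, the laws of $\tilde A$ and $\Sigma+sW$ are at total variation distance at least $1/2$.*

For $p\ge n^2$, the sample thus cannot simulate (1.2) even at a small constant noise level. Yet it solves every estimation problem that (1.2) solves at level $CL^5/\sqrt n$.

We turn to sharpness. Let $\mathcal C=-\mathcal C$ be a compact convex set of symmetric matrices of spectral norm at most $1/2$, and let $\|\cdot\|$ be any norm. Let $\Sigma=I+H$ with $H\in\mathcal C$. Write $\mathcal M(n,\delta)$ for the minimax value of $\mathbb E\|\hat H-H\|$ based on $Y$, with $\delta_{ij}\equiv\delta$. Write $\mathcal M_W(s)$ for the same quantity based on $H+sW$.

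**Theorem 4.** *If $\delta=1$, or if all matrices in $\mathcal C$ have zero diagonal, then*
$$\mathcal M(n,\delta)\ge\frac c{\log(2p)}\,\mathcal M_W\Big(\frac1{\delta\sqrt n}\Big).$$

The proof is an information argument of Fano type, built on the divergence computation in [19]. Together with Theorem 1, it extends the exchange rate of [19] to every such class and every norm.

**Corollary 1.** *If $n\ge C\log^2(2p)$, then*
$$\mathcal M(n,\delta)\le C\log^5(np)\,\mathcal M_W\Big(\frac1{\delta\sqrt n}\Big).\tag{4.1}$$
*If moreover $N=\lfloor n\delta^2\rfloor\ge C\log^2(2p)$, then $\mathcal M(n,\delta)\le C\log^6(np)\,\mathcal M(N,1)$. For classes with zero diagonal we then also have $\mathcal M(N,1)\le C\log^6(np)\,\mathcal M(n,\delta)$.*

## 5. Proofs

### 5.1. Proof of Lemma 1

Suppose that the output depends on a pair $(V,U)$ only through $U$. A replica of $(V,U)$ is obtained from a replica of $U$ by drawing from the law of $V$ given $U$. This kernel does not involve the channel. Hence the bound in Definition 2 also holds for two replicas of $(V,U)$.

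For (a), replace $\mathsf P_k$ by $\mathsf Q_k\times\mathsf Q_k'$, one index at a time. Conditioning on the outputs of the other factors only changes the prior. Apply the preceding observation to this conditional prior, with $V$ equal to the other inputs, and average. Step $k$ changes the law of the two replicas by at most $\varepsilon_k$.

For (b), let $\hat g$ be an estimator based on $Z'$, and let $\theta_1,\theta_2$ be replicas under $\mathsf Q\times\mathsf Q'$. By the triangle inequality,
$$\ell\big(d(g(\theta_1),g(\theta_2))/(2a)\big)\le\ell\big(d(\hat g,g(\theta_1))/a\big)+\ell\big(d(\hat g,g(\theta_2))/a\big).$$
So the left side has expectation at most $2B_a(Z')$. For replicas under $\mathsf P$, its expectation is at most $2B_a(Z')+\varepsilon$. The latter expectation is the average risk of the estimator that applies $g$ to a draw from the posterior given $Z$. ∎

### 5.2. Proof of Theorem 1

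Fix a finitely supported prior. Set $m=2L$ and $\tau=1/(16m^3)$, so that $\tau\le1/(40m)$.

(i) By scaling, assume $\lambda=1$. Let $U_{ij}$ be $X_i^{(j)}/\sqrt m$ clipped to $[-1,1]$. The probability that some entry is clipped is at most $2npe^{-L}\le\varepsilon$.

Apply Proposition 2 to each entry. This gives a randomization $T$ of $Y$ with countably many values, which does not depend on the prior. The errors add up to $np3^{-L}\le\varepsilon$. We use Lemma 1 and then remove the clipping, which changes a Bayes risk by at most $\varepsilon$. This gives
$$B_4(T)\le2B_2(Z)+3\varepsilon,\qquad Z_{ij}=\sqrt{\tau\delta_{ij}}\,X_i^{(j)}+\xi_{ij},\tag{5.1}$$
where the $\xi_{ij}$ are independent standard normal variables.

Group together the indices $i$ with the same row $(\delta_{ij})_j$. For a group $G$, put $D_G=\operatorname{diag}(\sqrt{\delta_{i1}},\dots,\sqrt{\delta_{ip}})$ for $i\in G$, and $H_G=D_G\Sigma D_G$. The rows of $Z$ in $G$ are independent $N(0,I+\tau H_G)$ vectors, with $\|H_G\|_\infty\le1$ and $|G|\ge2m^2$. Since $np2^{-m}\le\varepsilon$, Proposition 3 and Lemma 1 give
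$$B_2(Z)\le2B_1\big((\sqrt{w_G}\,H_G+W^G)_G\big)+\varepsilon,\qquad w_G=c_0|G|\tau^2/m^4,\tag{5.2}$$
with independent copies $W^G$ of $W$.

For each $(j,k)$, combine these observations of $\Sigma_{jk}$ by least squares. The resulting matrix has the law of
$$\Big(\Sigma_{jk}+\frac{16m^5}{\sqrt{c_0n_{jk}}}\,W_{jk}\Big)_{j,k},$$
and $A$ is a randomization of it. Hence $B_4(T)\le4B_1(A)+5\varepsilon\le4R_1(A)+5\varepsilon$. Taking the supremum over priors, we obtain (3.1) from Proposition 1 and $R_4(Y)\le R_4(T)$.

(ii) Derive (5.1) with $X_i^{(j)}/\sqrt{\Lambda_{jj}}$ in place of $X_i^{(j)}$. Multiply column $j$ of $Z$ by $\sqrt{\Lambda_{jj}/\delta}$, and add an independent $N(0,\Lambda)$ vector to each row. The rows now have law $N(0,\Lambda_\delta+\tau\Sigma)$. After multiplication by $\Lambda_\delta^{-1/2}$, they have law $N(0,I+\tau H)$ with $H=\Lambda_\delta^{-1/2}\Sigma\Lambda_\delta^{-1/2}$ and $\|H\|_\infty\le1$. Use (5.2) with a single group and conclude as in (i). ∎

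### 5.3. Proof of Theorem 2

Set $m=2L$, and let $X$ be the $n\times p$ data matrix. Let $X^*=0$ on the event defining $\eta$, and $X^*=X$ otherwise. Put $\Sigma_n^*=X^{*\top}X^*/n$.

Construct $T$ as above from the clipped entries of $X/b$. Its law is within $\eta$ of the law obtained from $X^*/b$. By Proposition 2 and Lemma 1, and because adding noise is a randomization,
$$B_4(T)\le2B_2(Z)+\varepsilon+\eta,\qquad Z=X^*+\sigma\Xi,\qquad\sigma^2=\frac{16m^2b^2}\delta+5m\lambda.$$
Here $\Xi$ has independent standard normal entries.

Draw $\Gamma$ as in (2.1) and an independent copy $\Xi'$ of $\Xi$. If $\|\Gamma\|_\infty\le3$, set
$$Z'=\Gamma Z+\sigma(9I-\Gamma\Gamma^\top)^{1/2}\,\Xi',$$
and otherwise set $Z'=0$. Given $X^*$ and such a $\Gamma$, the matrix $Z'$ has the law of $\Gamma X^*+3\sigma\Xi$. Given $X^*$ alone, the rows of $\Gamma X^*+3\sigma\Xi$ are independent $N(0,\Sigma_n^*+9\sigma^2I)$ vectors.

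Therefore, up to $e^{-n/2}\le\varepsilon$ in total variation, $Z'/(3\sigma)$ is the output of the channel in Proposition 3 with $H=\Sigma_n^*/\lambda$ and $\tau=\lambda/(9\sigma^2)\le1/(40m)$. Lemma 1 gives
$$B_2(Z)\le2B_1(\Sigma_n^*+s'W)+2\varepsilon,\qquad s'=\frac{9\sigma^2m^2}{\sqrt{c_0n}}\le s.$$
Finally, $B_1(\Sigma_n^*+s'W)\le R_1(\Sigma_n+sW)+\eta$. Combine the three bounds and apply Proposition 1. ∎

### 5.4. Proof of Proposition 2

In this subsection and the next, fix a prior on the input and a measurable function $f$ of two replicas with $0\le f\le1$. For a given experiment, put $F=\mathbb E\langle f\rangle$.

**Lemma 2.** *Let $U$ be a bounded random vector, and let the data consist of observations that are independent given $U$. If one of them is $\sqrt w\,U+\xi$ with $\xi$ standard Gaussian, then*
$$\partial_wF=\mathbb E\big\langle f\,(U_1-\bar U)\cdot(U_2-\bar U)\big\rangle.\tag{5.3}$$
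*If $U\in[-1,1]$, $|z|\le1/2$, and one of them is Poisson with mean $s(1+zU)$, then*
$$\partial_sF=z^2\,\mathbb E\,\frac{\langle f\,(U_1-\bar U)(U_2-\bar U)\rangle}{1+z\bar U}.\tag{5.4}$$

*Proof.* By sufficiency, increasing $w$ or $s$ by $h$ amounts to adding an independent observation of the same type with parameter $h$. Let $q_a$ be its density given $U_a$, and let $\bar q=\langle q_1\rangle$. By Bayes' formula, the new value of $F$ is $\mathbb E\int\langle fq_1q_2\rangle/\bar q$. Since densities integrate to one, the increment is
$$\mathbb E\int\frac{\langle f\,(q_1-\bar q)(q_2-\bar q)\rangle}{\bar q}.$$

In the Gaussian case, the density with respect to the standard Gaussian law is $q_a(y)=1+\sqrt h\,y\cdot U_a+O(he^{K|y|})$, and $1/\bar q=O(e^{K|y|})$. The constants depend only on the bound on $U$. In the Poisson case, the outcome 1 contributes $h$ times the right side of (5.4), plus $O(h^2)$. The other outcomes contribute $O(h^2)$ in total.

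This proves both formulas as right derivatives. The function $F$ and the right sides are continuous in the parameters, because the joint law of $U$ and the data is continuous in total variation. Hence $F$ is continuously differentiable. ∎

Let $x_a=\cos\frac{(2a-1)\pi}{2m}$, $1\le a\le m$, be the zeros of the Chebyshev polynomial $T_m$, and let $z_a=x_a/2$. Let $\gamma_a$ be the Lagrange weights at zero, so that $P(0)=\sum_a\gamma_aP(z_a)$ whenever $\deg P<m$.

We have $|\gamma_a|=1/|x_aT_m'(x_a)|\le1/(m|x_a|)$. Since $m$ is even, the $|x_a|$ are the numbers $\sin\frac{(2k-1)\pi}{2m}\ge\frac{2k-1}m$ for $1\le k\le m/2$, each taken twice. Thus
$$\sum_a\frac{|\gamma_a|}{z_a^2}\le8m^2\sum_{k\ge1}(2k-1)^{-3}\le9m^2.\tag{5.5}$$

For $0<|u|\le1$, let $P$ interpolate $z\mapsto1/(1+zu)$ at the $z_a$. The polynomial $1-(1+zu)P(z)$ has degree at most $m$, vanishes at the $z_a$, and equals 1 at $-1/u$. Evaluating it at zero and pairing opposite nodes, we get
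$$\Big|1-\sum_a\frac{\gamma_a}{1+z_au}\Big|=\prod_{a:\,z_a>0}\frac{z_a^2u^2}{1-z_a^2u^2}\le3^{-m/2}.\tag{5.6}$$
This also holds for $u=0$.

Set $t=\delta/(16m^2)$. For $v\in[0,1]$, observe $\sqrt{vt}\,U+\xi$ and independent Poisson variables with means $s_a(v)(1+z_aU)$, where
$$s_a(v)=\frac{t|\gamma_a|}{z_a^2}\times\begin{cases}1-v&\text{if }\gamma_a>0,\\ v&\text{if }\gamma_a<0.\end{cases}$$
In both cases $s_a'(v)=-t\gamma_a/z_a^2$. By Lemma 2 and (5.6),
$$\Big|\frac{dF}{dv}\Big|=t\,\Big|\mathbb E\Big[\big\langle f(U_1-\bar U)(U_2-\bar U)\big\rangle\Big(1-\sum_a\frac{\gamma_a}{1+z_a\bar U}\Big)\Big]\Big|\le3^{-m/2}.$$
At $v=1$, the experiment is $\mathsf Q$ together with auxiliary Poisson variables. Let $\mathsf P$ be the vector of Poisson variables at $v=0$. Since the prior and $f$ were arbitrary, $\mathsf P\succeq_{3^{-m/2}}\mathsf Q$.

By (5.5), the means of the variables in $\mathsf P$ add up to at most $\frac32\cdot9m^2t\le\delta$. So all of them vanish with probability at least $1-\delta$, whatever the input. The output law is therefore a mixture of the point mass at zero, with weight $1-\delta$, and a law $\nu_U$, with weight $\delta$. To simulate $\mathsf P$, output zero if $U$ is missing, and draw from $\nu_U$ otherwise. ∎

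### 5.5. Proof of Proposition 3

Consider finitely many vectors $x_i\sim N(0,I+\tau_iH)$ and the matrix $\sqrt w\,H+W$, all independent given $H$. Then $F$ is a function of the $\tau_i$ and of $w$. We use the following lemma, which is proved below.

**Lemma 3.** *On the set $0\le\tau_i\le1/(40m)$, $w\ge0$, the function $F$ is continuously differentiable. At each point of this set there is a polynomial $\psi$ of degree less than $m$ such that*
$$\partial_wF=\psi(0),\qquad|\partial_{\tau_i}F-\tau_i\psi(\tau_i)|\le8p2^{-m}\quad\text{for every }i.$$

The polynomial depends on the prior, on $f$ and on the point. What matters is that it is the same for all $i$.

Form $m$ groups of sizes $N_a=\lfloor N/(2a^2)\rfloor$, $1\le a\le m$. Then $N_a\ge N/(4a^2)$ and $\sum_aN_a\le N$. Put $\kappa=\tau/(2m^2)$, and give each vector in group $a$ the parameter $\kappa u_a$, where $u$ belongs to the cube
$$\mathcal U=\{u\in\mathbb R^m:\ |u_a-a^2|\le1/2\text{ for all }a\}.$$
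All these parameters lie in $(0,\tau]$.

The Lagrange weights at zero for the nodes $\kappa u_a$ are $\gamma_a(u)=\prod_{b\ne a}u_b/(u_b-u_a)$. Since $|b^2-a^2|\ge\max\{3,(b-a)^2\}$ for $b\ne a$, we have on $\mathcal U$
$$|\gamma_a(u)|\le\prod_{b\ne a}\frac{b^2+1/2}{|b^2-a^2|-1}\le\frac{2(m!)^2}{(m-a)!\,(m+a)!}\exp\Big(\sum_b\frac1{2b^2}+\sum_{b\ne a}\frac3{2(b-a)^2}\Big)\le C_1.$$
The factor in front of the exponential equals $\prod_{b\ne a}b^2/|b^2-a^2|$ and is at most 2, so $C_1$ is absolute.

Let $u(w)$ solve
$$u_a'(w)=-\frac{\gamma_a(u)}{N_a\kappa^2u_a},\qquad u_a(0)=a^2.\tag{5.7}$$
On $\mathcal U$, the vector field is smooth and its coordinates are bounded by $8C_1/(N\kappa^2)$. So the solution stays in $\mathcal U$ up to the time
$$w_*=\frac{N\kappa^2}{16C_1}=\frac{c_0N\tau^2}{m^4},$$
and $\int_0^{w_*}|u_a'|\le1/2$. This path depends neither on the prior nor on $f$.

Along the path, Lemma 3 and (5.7) give
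$$\Big|\frac{dF}{dw}-\Big(\psi(0)-\sum_a\gamma_a(u)\,\psi(\kappa u_a)\Big)\Big|\le8p2^{-m}\kappa\sum_aN_a|u_a'|.$$
The inner bracket vanishes because $\deg\psi<m$. Hence $F$ changes by at most $4\kappa Np2^{-m}\le Np2^{-m}$ between $w=0$ and $w=w_*$.

At $w=w_*$, the experiment is $\mathsf Q$ together with auxiliary vectors. Let $\mathsf P$ be the experiment at $w=0$. It is a randomization of the given sample. Indeed, if $x\sim N(0,I+\tau H)$, $\beta\in[0,1]$ and $\xi\sim N(0,I)$ is independent, then $\sqrt\beta\,x+\sqrt{1-\beta}\,\xi$ has law $N(0,I+\beta\tau H)$. ∎

*Proof of Lemma 3.* Let $q_a$ be the density of all the data given the replica $H_a$, and let $\bar q$ be the marginal density. For a function of $k$ replicas, $\mathbb E\langle\cdot\rangle$ is integration against
$$q_1\cdots q_k\,\bar q^{\,1-k},\tag{5.8}$$
with respect to Lebesgue measure and $k$ copies of the prior. All the Gaussian covariance matrices lie between $I/2$ and $2I$. This justifies the differentiations and integrations by parts below, and it gives the continuity of the derivatives.

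For complex $z$ with $|z|\le r_0:=1/(20m)$, define
$$K_a(z)=(I+zH_a)^{-1},\qquad J_a(z)=I-K_a(z),\qquad D_k(z)=\sum_{a=1}^kJ_a(z)-(k-1)J_{k+1}(z),$$
and, with $f=f(H_1,H_2)$,
$$\Psi=\frac f2\,(H_1K_1+H_2K_2-H_3K_3),\qquad\Phi_3=\frac f2\,(H_1K_1^2+H_2K_2^2-H_3K_3^2),\qquad\Phi_{k+1}=D_k\Phi_k.$$
Thus $\Phi_k$ is a function of $k$ replicas. For $k\le m+3$, we have $\|D_k\|_\infty\le(2m+5)/(20m-1)\le1/2$. Therefore
$$\|\Psi\|_\infty\le2,\qquad\|\Phi_k\|_\infty\le2^{4-k}\quad(3\le k\le m+4).\tag{5.9}$$

Fix $i$, and evaluate all these matrices at $z=\tau_i$. We have $\partial_{\tau_i}\log q_a=\frac12\big(x_i^\top H_aK_a^2x_i-\operatorname{tr}H_aK_a\big)$. The derivative of $\log\bar q$ is the posterior mean of this quantity. Differentiating (5.8) with $k=2$ gives
$$\partial_{\tau_i}F=\mathbb E\langle x_i^\top\Phi_3x_i\rangle-\mathbb E\langle\operatorname{tr}\Psi\rangle.\tag{5.10}$$

The logarithmic gradient of (5.8) in $x_i$ is $-\big(\sum_{a\le k}K_a-(k-1)\langle K_{k+1}\rangle\big)x_i$. Also $\sum_{a\le k}K_a-(k-1)K_{k+1}=I-D_k$. The divergence in $x_i$ of the product of $\Phi_kx_i$ and (5.8) integrates to zero, so
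$$\mathbb E\langle x_i^\top\Phi_kx_i\rangle=\mathbb E\langle\operatorname{tr}\Phi_k\rangle+\mathbb E\langle x_i^\top\Phi_{k+1}x_i\rangle.$$
Inserting this identity into (5.10) for $k=3,\dots,m+3$, we obtain
$$\partial_{\tau_i}F=\chi(\tau_i)+\mathbb E\langle x_i^\top\Phi_{m+4}(\tau_i)\,x_i\rangle,\qquad\chi(z)=\sum_{k=3}^{m+3}\mathbb E\langle\operatorname{tr}\Phi_k(z)\rangle-\mathbb E\langle\operatorname{tr}\Psi(z)\rangle.\tag{5.11}$$
In the definition of $\chi$, the law of the replicas is held at the current point, and only the argument $z$ of the matrices varies. In particular, $\chi$ does not depend on $i$.

By (5.9), the remainder in (5.11) is at most $2^{-m}\mathbb E|x_i|^2\le2p2^{-m}$ in absolute value. The function $\chi$ is holomorphic and bounded by $6p$ for $|z|\le r_0$. By Cauchy's estimates, it is within $6p2^{-m}$ of its Taylor polynomial of degree $m$ for $|z|\le r_0/2$. Moreover $\chi(0)=0$, because $\Phi_3(0)=\Psi(0)$ and $D_k(0)=0$. So the Taylor polynomial has the form $z\psi(z)$ with $\deg\psi<m$. This proves the bound on $\partial_{\tau_i}F$.

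Only $\Psi$, $\Phi_3$ and $\Phi_4$ contribute to $\psi(0)=\chi'(0)$. We find
$$\begin{aligned}\psi(0)&=\tfrac12\,\mathbb E\big\langle f\operatorname{tr}\big[(H_1+H_2+H_3-2H_4)(H_1+H_2-H_3)-H_1^2-H_2^2+H_3^2\big]\big\rangle\\&=\mathbb E\big\langle f\operatorname{tr}\big[H_1H_2-H_1H_4-H_2H_4+H_3H_4\big]\big\rangle\\&=\mathbb E\big\langle f\operatorname{tr}\big[(H_1-\bar H)(H_2-\bar H)\big]\big\rangle.\end{aligned}$$
By (5.3), this equals $\partial_wF$. ∎

### 5.6. Proof of Theorem 3

Let $v$ be uniform on the unit sphere, and put $\beta=\max(n/p,\,p^{-1/2})$. For a symmetric matrix $S$, let $M(S)$ be its traceless part divided by the spectral norm of that part, with $0/0=0$.

Let $A=I+vv^\top+sW$. If $c$ is small, then with probability at least $3/4$ the traceless part $A^\circ$ satisfies both $v^\top A^\circ v\ge1/2$ and $\|A^\circ\|_\infty\le1+Cs\sqrt p$. On this event,
$$v^\top M(A)\,v\ge c_1\min\Big(1,\frac1{s\sqrt p}\Big)\ge c_1c^{-1/2}\beta,\tag{5.12}$$
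where $c_1$ does not depend on $c$.

Now let $M=M(\tilde A)$. Let $X$ be the $n\times p$ data matrix and $P$ the projection onto its row space. Write $v=a+b$ with $a=Pv$.

Given $v$, the vector $Xv\sim N(0,2I_n)$ is independent of $X(I-vv^\top)X^\top$. The latter is a Wishart matrix with $p-1$ degrees of freedom, and it is bounded above by $XX^\top$. Hence
$$\mathbb E|a|^2=\mathbb E\,(Xv)^\top(XX^\top)^{-1}Xv\le\frac{2n}{p-n-2}.$$

The likelihood depends on $v$ only through $a$. So, given $(X,M,a)$, the vector $b$ is uniform on a sphere of radius at most 1 in the range of $I-P$, which has dimension $q=p-n$. Since $\|M\|_\infty\le1$ and $|\operatorname{tr}M(I-P)|=|\operatorname{tr}MP|\le n$, the second and fourth moments of the sphere give
$$\mathbb E|a^\top Mb|\le q^{-1/2},\qquad\mathbb E|b^\top Mb|\le n/q+\sqrt{2/q}.$$

Thus $\mathbb E|v^\top Mv|\le C\beta$. For small $c$, Markov's inequality shows that $v^\top M(\tilde A)v\ge c_1c^{-1/2}\beta$ with probability at most $1/4$. Comparing with (5.12), the total variation distance averaged over $v$ is at least $1/2$. ∎

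### 5.7. Proofs of Theorem 4 and Corollary 1

Put $s=1/(\delta\sqrt n)$, $s_0=s/2$ and $\mathcal M=\mathcal M(n,\delta)$. Since $\mathcal C/t\subset\mathcal C$ for $t\ge1$, rescaling gives
$$\mathcal M_W(ts')\le t\,\mathcal M_W(s')\qquad(t\ge1,\ s'>0).\tag{5.13}$$

Let $H_S$ be the principal submatrix of $H$ on the observed coordinates of one vector. As in [19], we condition on the mask and use $x-\log(1+x)\le x^2$ for $x\ge-1/2$. Under the hypothesis of Theorem 4, this gives
$$\mathrm{KL}(\mathbb P_H,\mathbb P_0)\le\frac n2\,\mathbb E\|H_S\|_2^2=\frac{\|H\|_2^2}{8s_0^2}.\tag{5.14}$$
If $\|H\|_2\le s_0$, Pinsker's inequality and the two-point bound give $\mathcal M\ge\frac38\|H\|$. By scaling,
$$\|H\|\le3\mathcal M\max(1,\|H\|_2/s_0)\qquad(H\in\mathcal C).\tag{5.15}$$
The experiment $H+sW$ always satisfies the bound in (5.14). Hence (5.15) holds for every $\mathcal C$ with $\mathcal M_W(s)$ in place of $\mathcal M$.

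*Proof of Theorem 4.* By the minimax theorem for the sequence model with convex loss [14], $\mathcal M_W(s_0)$ is the supremum of the Bayes risks over priors on $\mathcal C$. Fix a prior, take replicas given $A=H+s_0W$, and put $V_0=(H_1-H_2)/2\in\mathcal C$. The Bayes risk is at most $2\mathbb E\|V_0\|$. Each $A-H_a$ has the law of $s_0W$, so by convexity
$$\mathbb E\,e^{\operatorname{tr}(TV_0)}\le e^{s_0^2\|T\|_2^2/2}\qquad\text{for all symmetric }T.\tag{5.16}$$

Given $V_k$, generate data $Y$ with $\Sigma=I+V_k$, and put $V_{k+1}=\mathbb E[V_k\mid Y]$. Then $V_{k+1}\in\mathcal C$, and it satisfies (5.16) by Jensen's inequality. For any estimator $\hat H$, Jensen's inequality also gives $\mathbb E\|V_{k+1}-\hat H\|\le\mathbb E\|V_k-\hat H\|$. Hence $\mathbb E\|V_k-V_{k+1}\|\le2\mathcal M$.

By (5.16) and the Donsker–Varadhan formula, the divergence of the posterior of $V_k$ from its prior is at least $\|V_{k+1}\|_2^2/(2s_0^2)$. Its mean is the mutual information $I(V_k;Y)$, which is at most $\mathbb E\,\mathrm{KL}(\mathbb P_{V_k},\mathbb P_0)$. By (5.14),
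$$\mathbb E\|V_{k+1}\|_2^2\le\tfrac14\,\mathbb E\|V_k\|_2^2.$$
Also $\mathbb E\|V_0\|_2^2\le p^2s_0^2$ by (5.16). For $k=\lceil\log_2p\rceil$, we get $\mathbb E\|V_k\|_2\le s_0$, and so $\mathbb E\|V_k\|\le6\mathcal M$ by (5.15). Thus $\mathcal M_W(s_0)\le(4k+12)\mathcal M$, and (5.13) completes the proof. ∎

*Proof of Corollary 1.* Let $D$ be the diameter of $\mathcal C$ for $\|\cdot\|$; we may assume $D>0$. Apply Theorem 1(i) with $\lambda=3/2$, $\mathcal A=\mathcal C$, $\ell(x)=\min(x/D,1)$ and $\varepsilon=1/(np)$. Restricting an estimator to $\mathcal C$ at most doubles its error, so
$$\mathcal M(n,\delta)\le32\,\mathcal M_W(CL^5s)+20\varepsilon D.$$
The Gaussian version of (5.15) gives $D\le6\sqrt{np}\,\mathcal M_W(s)$. Together with (5.13), this proves (4.1).

Finally, $s\le N^{-1/2}\le\sqrt2\,s$. Combining (4.1) for $(n,\delta)$ with Theorem 4 for $(N,1)$ gives the second claim. Combining (4.1) for $(N,1)$ with (5.13) and Theorem 4 for $(n,\delta)$ gives the third. ∎
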